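# Rounding Can Accelerate Average Consensus over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized averaging algorithm of Rikos, Hadjicostis and Johansson, in which every node splits its mass into integer pieces, keeps a smallest piece, and forwards the others at random. Keeping a smallest piece was introduced to remove oscillations. We ask what it costs in speed, and find that it can make the algorithm almost quadratically faster than its exact-arithmetic version.

Let $\sigma$ be the second smallest singular value of $I-\mathcal B$, where $\mathcal B$ holds the forwarding probabilities. On every static strongly connected digraph with doubly stochastic $\mathcal B$, and for any fixed input range $K\ge48$, the worst-case expected time to bring all $n$ nodes within three quantization levels of the average is $1/\sigma$ up to a factor $O(\log^2n)$. The linear iteration with the same weights needs at least order $1/\sigma$ steps, and sometimes order $1/\sigma^2$.

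On the directed ring, the expected time is at most $8D+2n+2$, where $D$ is the largest total deviation from the average on an arc. The time is asymptotic to $8D$ when $D\gg n+K^2\log^2n$. For a step input of fixed height $K\ge24$ it is $O(n)$, whereas exact division and unbiased rounding both need $\Omega(n^2/\log^2n)$ steps.

## 1 Introduction

Agents that average over digital links have to round. Rounding is usually treated as a disturbance, and a quantized algorithm is considered successful if it keeps pace with its real-valued counterpart.

Rikos, Hadjicostis and Johansson [1] proposed an integer-valued algorithm for directed graphs whose outputs eventually stop changing. They achieve this with a deliberately biased rule: when a node splits its mass, it always retains a smallest piece. Descendants of their algorithm are used as the averaging step in distributed optimization [2].

We ask whether the algorithm would be faster without this bias, or without any rounding. It can be much slower. Real-valued averaging dissipates energy in proportion to the square of each change, so a smooth wave can travel around a directed network many times before it fades. Under the rule of [1], every change also costs energy in proportion to its size. This changes the spectral quantity that controls convergence.

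### 1.1 Literature Review

Integer-valued averaging and its quadratic Lyapunov function go back to Kashyap, Başar and Srikant [3]. For bounded inputs, an expected time $O(n^2\log^2n)$ is known on time-varying connected undirected graphs [4]. On complete digraphs, $O(n^3)$ gossip steps suffice [5]. Quantized doubly stochastic iterations are analyzed in [6], with bounds quadratic in $n$. The bound in [1] covers all strongly connected digraphs but is exponential in $n$.

In discrete load balancing, the real-valued process is the benchmark [7,8]. The strongest result we know of in this line [9] reaches discrepancy three within the spectral bound for the real-valued process, using matchings of an undirected graph.

The closest precedents for our speed-up are rules designed to move one unit at a time. The ring algorithm of Gehrke, Plaxton and Rajaraman [10] finishes within four times the optimal time plus $n$. In it a sender reads the receiver's load, which a one-way link does not permit. The traffic cellular automaton also classifies binary densities on a ring in linear time [11].

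The singular value gap $\sigma$ was studied by Chatterjee [12]. He showed that it governs time averages of a nonreversible Markov chain, which can converge quadratically faster than the chain mixes. We show that it also governs the instantaneous states of the algorithm of [1], which computes no time averages. We know of no earlier result of this kind for a quantized averaging algorithm.

### 1.2 Main Contributions

Here *settling* means that all nodes come within three quantization levels of the average and stay there.

**A.** On every static strongly connected digraph, we bound the settling time in terms of $\sigma$, the input range and the smallest stationary probability. The same bound covers exact stabilization of the outputs when the average is bounded away from the multiples of $1/2$ (Theorem 1).

**B.** For doubly stochastic weights and a fixed range $K\ge48$, this bound is tight up to $O(\log^2n)$ on every digraph. In this setting the algorithm is never slower than the linear iteration by more than that factor, comparing worst cases (Theorem 2).

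**C.** On the directed ring, we prove the bound $8D+2n+2$ for every input, with a version for dynamic links (Theorem 3). The constant $8$ is exact on the static ring when $D\gg n+K^2\log^2n$ (Theorem 4(a)).

**D.** On the static ring, we show that the speed-up is caused by the bias. It disappears under exact division and under unbiased rounding (Theorem 4(b)).

### 1.3 Outline

Sections 2 and 3 give the model and the problems. Section 4 treats general static digraphs, and Section 5 treats rings. Section 6 compares the algorithms, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

The digraph $\mathcal G_d$ is strongly connected and has nodes $v_1,\dots,v_n$, with $n\ge2$. Node $v_j$ has an input $x_j\in\mathbb Z$. The integer $K\ge1$ is an upper bound on $\max_jx_j-\min_jx_j$. We put
$$q=\frac1n\sum_jx_j,\qquad r=n\cdot\operatorname{dist}(2q,\mathbb Z)\in[0,n/2].$$
"With high probability" means with probability tending to one as $n\to\infty$.

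### 2.2 Agent Operation

**Algorithm 1** ([1]). Node $v_j$ starts with $y_j[0]=2x_j$ and $z_j[0]=2$. At step $k=0,1,\dots$ it does the following.

1. It outputs $q_j^s[k]=\lfloor y_j[k]/z_j[k]\rfloor$.
2. It splits $y_j[k]$ into $z_j[k]$ integer pieces that differ by at most one.
3. It keeps a smallest piece. Each other piece is sent independently to $v_l$ with probability $b_{lj}$, where $l=j$ is allowed.
4. It sets $y_j[k+1]$ and $z_j[k+1]$ to the sum and the number of the pieces it now holds.

This follows the description and the example in [1]. The pseudocode there omits to deduct the remainder units that are sent.

### 2.3 Transmission Strategy

The probability $b_{lj}$ is positive exactly when $l=j$ or $v_l$ is an out-neighbor of $v_j$. The matrix $\mathcal B=[b_{lj}]$ is column stochastic, and $P=\mathcal B^{\mathsf T}$ is an irreducible Markov chain. Let $\pi$ be its stationary distribution, let $\pi_{\min}=\min_j\pi_j$, and let $\|f\|_\pi^2=\sum_j\pi_jf_j^2$. The singular value gap [12] is
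$$\sigma=\min\Big\{\|(I-P)f\|_\pi:\ \|f\|_\pi=1,\ \sum_j\pi_jf_j=0\Big\}\in(0,2].$$

If $\mathcal B$ is doubly stochastic, then $\pi$ is uniform and $\sigma$ is the second smallest singular value of $I-\mathcal B$. The equal weights suggested in [1] are doubly stochastic on every regular digraph.

## 3 Problem Formulation

The *settling time* $T_s$ is the least $k_0$ such that
$$|y_j[k]/z_j[k]-q|\le3\qquad\text{for all }j\text{ and all }k\ge k_0.$$
The *stabilization time* $T$ is the least $k_0$ from which each output is constant and equals $\lfloor q\rfloor$ or $\lceil q\rceil$. This is the criterion of [1]. Clearly $T_s\le T$.

We compare Algorithm 1 with three alternatives.

- The *exact-division variant* uses $z_j$ equal real pieces.
- The *unbiased variant* uses the integer pieces but keeps a uniformly random one.
- The *linear iteration* is $x[k+1]=\mathcal Bx[k]$ with $x[0]=x$, for doubly stochastic $\mathcal B$. Its settling time is defined with $x_j[k]$ in place of $y_j[k]/z_j[k]$.

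**P1.** Which property of the digraph determines the speed of Algorithm 1?

**P2.** Does removing the rounding, or its bias, make the algorithm faster or slower?

## 4 Quantized Averaging over Static Digraphs

As in [1], we regard the pieces as carried by $n$ *stationary* tokens, one per node, and $n$ *mobile* tokens. At each split the stationary token receives a smallest piece. We give the other pieces to the mobile tokens present so that their order by value is never reversed. This convention does not affect the law of $(y,z)$. The mobile tokens follow independent copies of the chain $P$.

The *value* of a token at time $k$ is the piece it receives in the split of step $k$. Once all values lie in an interval with integer endpoints, they stay in it.

The analysis rests on measuring the two kinds of token on interlaced scales. A token of value $u$ has *rank*
$$\rho=\begin{cases}2u&\text{if it is stationary,}\\ 2u-1&\text{if it is mobile.}\end{cases}$$
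Splitting preserves the sum of the ranks. After a split, the rank of each mobile token differs by exactly one from that of the stationary token at its node.

**Example 1.** A mobile token of value $4$ meets a stationary token of value $5$. They exchange values, so the sum of squared values is unchanged. Their ranks go from $(7,10)$ to $(9,8)$, so the sum of squared ranks falls from $149$ to $145$.

Let $a=\lfloor2q\rfloor$ and define
$$U[k]=\sum_{\text{tokens}}(\rho[k]-a)^2-n.$$
Exactly $n$ of the numbers $\rho-a$ are odd. Hence $U\ge0$, and $U>0$ implies $U\ge4$. If the values lie in an interval of length $K$, then
$$U\le2n(2K+1)^2\le18nK^2.\tag{1}$$

Suppose $U=0$. If $a$ is even, all stationary ranks equal $a$ and all mobile ranks are $a\pm1$. If $a$ is odd, the roles are exchanged. In both cases all values lie in $\{\lfloor q\rfloor,\lfloor q\rfloor+1\}$ and all outputs lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$.

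### 4.1 Convergence of Algorithm 1

**Lemma 1.** Let $\Delta=\rho[k]-\rho[k+1]$ denote the change in the rank of a token. Then
$$U[k]-U[k+1]\ge\tfrac12\sum_{\text{tokens}}\Delta^2.$$
In particular, no value changes once $U=0$.

*Proof.* Consider the tokens at one node at time $k+1$. Their changes $\Delta$ are even and sum to zero, so we may shift all their ranks by a common constant. Shift them so that the new ranks $\rho'$ are $0$ for the stationary token and $\pm1$ for the mobile ones. The sum of squares decreases by
$$\sum\Delta^2+2\sum\rho'\Delta.$$

A term $\rho'\Delta$ is negative only for a mobile token that rose to $+1$ from at most $-1$, or fell to $-1$ from at least $+1$. These two cases cannot both occur, because the order is not reversed. So all negative terms come from changes of one sign. Since the changes sum to zero and are even,
$$\sum\rho'\Delta\ge-\tfrac12\sum|\Delta|\ge-\tfrac14\sum\Delta^2.$$
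Summing over the nodes proves the lemma. ∎

**Lemma 2.** Let $g_{ij}$ be the absolute difference between the ranks of mobile token $i$ and stationary token $j$. Then
$$\sum_{i,j}(g_{ij}^2-1)\ge(r+1)U.$$

*Proof.* Let $A$ be the sum of $\rho-a$ over the kind of token for which this number is even. Let $M$ be its sum over all tokens. Conservation of mass gives $M=n\big(2(2q-a)-1\big)$, so $|M|=n-2r$.

Every even integer $\alpha$ satisfies $\alpha^2\ge2|\alpha|$. Hence $U\ge2|A|$ and $A^2\ge2|A|$. Expanding the squares,
$$\sum_{i,j}(g_{ij}^2-1)=nU-2A(M-A)\ge n(U-2|A|)+4|A|(r+1).$$
The right side is at least $(r+1)U$, because $r+1\le n$. ∎

Define the window length
$$\tau=\lceil4/\sigma\rceil\,\lceil\log_2(2/\pi_{\min})\rceil.$$

**Lemma 3.** Suppose that the values at time $k$ lie in an interval of length $K$. Let $\kappa\ge\min\{K+1,4\tau\}$. Conditionally on the history up to time $k$,
$$\mathbb E\,U[k+\tau]\le\Big(1-\frac{\pi_{\min}(r+1)}{8\kappa}\Big)U[k].$$

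*Proof.* *Step 1: a random time at which a token is well spread.* Let $w=\lceil4/\sigma\rceil$ and $C=\frac1w\sum_{s<w}P^s$. For $f$ of $\pi$-mean zero, the telescoping identity also used in [12] gives
$$\sigma\|Cf\|_\pi\le\|(I-P)Cf\|_\pi=\tfrac1w\|f-P^wf\|_\pi\le\tfrac2w\|f\|_\pi.$$
So $C$ contracts such functions by a factor $1/2$. With $\ell=\lceil\log_2(2/\pi_{\min})\rceil$, the Cauchy–Schwarz inequality yields
$$\Big|\frac{C^\ell(i,j)}{\pi_j}-1\Big|\le\frac{2^{-\ell}}{\sqrt{\pi_i\pi_j}}\le\frac12.$$
The matrix $C^\ell$ is a convex combination of $P^0,\dots,P^\tau$. Hence there is a random time $S\le\tau$, independent of the chain, at which the chain is at any given node with probability at least $p=\pi_{\min}/2$, from any starting node.

*Step 2: a random matching.* For the analysis only, let each mobile token draw its own copy of $S$ and *claim* the node it occupies at time $k+S$. By discarding claims with suitable independent probabilities, we arrange that token $i$ claims node $j$ with probability exactly $p$, for all $i,j$. Different tokens act independently.

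Call $(i,j)$ *matched* if $i$ is the only token that claims $j$. Matched pairs are disjoint. Since $np\le1/2$, each pair is matched with probability
$$p(1-p)^{n-1}\ge\pi_{\min}/4.$$

*Step 3: the cost of a meeting.* Take a matched pair whose rank difference at time $k$ is $g\ge3$. At some time in the window their ranks differ by one. So the at most $2\tau$ changes of these two ranks satisfy $\sum|\Delta|\ge g-1$. By evenness and the Cauchy–Schwarz inequality,
$$\sum\Delta^2\ge\max\Big\{2(g-1),\frac{(g-1)^2}{2\tau}\Big\}\ge\frac{g^2-1}{\kappa}.$$
The last step uses $g+1\le2(K+1)$ and $g+1\le2(g-1)$. The resulting bound is trivial for $g=1$.

Lemma 1 now gives
$$U[k]-U[k+\tau]\ge\frac1{2\kappa}\sum_{(i,j)\text{ matched}}(g_{ij}^2-1),$$
where $g_{ij}$ is measured at time $k$. Take expectations and apply Lemma 2. ∎

**Theorem 1.** Consider Algorithm 1 on a static strongly connected digraph. Let $0<\varepsilon<1$, $\kappa=\min\{K+2,4\tau\}$ and $\Lambda=\ln\big(5n(K+1)^2/\varepsilon\big)$. For every input of range at most $K$, each of the bounds
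$$T_s\le\tau\Big\lceil\frac{32\,\kappa\Lambda}{n\pi_{\min}}\Big\rceil,\qquad T\le\tau\Big\lceil\frac{8\,\kappa\Lambda}{(r+1)\pi_{\min}}\Big\rceil$$
holds with probability at least $1-\varepsilon$.

In particular, if $\mathcal B$ is doubly stochastic, then
$$\mathbb E\,T_s=O\Big(\frac{K\log n\,\log(nK)}{\sigma}\Big),$$
and $\mathbb E\,T$ obeys the same bound multiplied by $n/(r+1)$.

*Proof.* By Lemma 3, (1) and Markov's inequality, any input of range at most $K+1$ satisfies
$$\Pr\big(U[m\tau]>0\big)\le5n(K+1)^2\exp\Big(-\frac{m\,\pi_{\min}(r+1)}{8\kappa}\Big).\tag{2}$$
The outputs are correct and constant once $U=0$. This proves the bound on $T$.

For $T_s$, subtract one from fewer than $n$ inputs to obtain an input $x^-$ whose sum is $\lfloor n/4\rfloor$ modulo $n$. Its range is at most $K+1$, and $x^-\le x\le x^-+\mathbf 1$. Its parameter is $r^-=2\lfloor n/4\rfloor$, so $r^-+1\ge n/4$.

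Couple the executions from $x^-$ and $x$ as follows. Write the pieces at a node as $\lfloor(y+i)/z\rfloor$ for $i=0,\dots,z-1$. Keep piece $0$, and send piece $i$ to the same destination in both executions. Each piece is nondecreasing in $y$ and increases by one when $y$ increases by $z$. By induction,
$$y_j^-[k]\le y_j[k]\le y_j^-[k]+z_j[k]\qquad\text{for all }j,k.$$

Let $L$ be the floor of the average of $x^-$. Once $U$ vanishes for $x^-$, all ratios $y_j/z_j$ remain in $[L,L+2]$. This interval also contains $q$. Applying (2) to $x^-$ proves the bound on $T_s$. The expectation bounds follow by summing the geometric tails. ∎

**Remark 1.** The factor $n/(r+1)$ cannot be dropped, even at half-integer averages. Take the complete digraph with $b_{lj}=1/n$, for which $\sigma=1$. Let $R$ inputs equal $1$ and the others $0$, with $n/4\le R\le3n/4$. Then $r=|n-2R|$.

The numbers of stationary ones and of mobile zeros are $u$ and $u+r$, in some order. Both fall by one whenever a node with a stationary one receives a mobile zero, and $T$ is the first time at which $u=0$. From $u\ge1$, finishing in one step requires $u$ disjoint meetings. This has probability at most
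$$\frac{(u+r)(u+r-1)\cdots(r+1)}{n^u}\le\frac{r+1}n.$$
Hence $\mathbb E\,T\ge n/(r+1)$.

### 4.2 A Lower Bound on Every Balanced Network

**Theorem 2.** Let the digraph be static, let $\mathcal B$ be doubly stochastic, and let $K\ge48$. There is an input in $\{0,K\}^n$ for which Algorithm 1 has
$$\mathbb E\,T_s\ge10^{-6}/\sigma.$$
The settling time of the linear iteration on this input obeys the same bound.

*Proof.* Norms in this proof are unweighted. We first construct a slowly varying test function, using the squaring device from the proof of Cheeger's inequality [13].

Take a minimizer in the definition of $\sigma$ and subtract its $\lceil n/2\rceil$-th smallest entry. This does not decrease its norm. After scaling we obtain $f$ with $\|f\|_2=1$ and $\|(I-P)f\|_2\le\sigma$.

Put $\phi_j=f_j|f_j|$, so that $\|\phi\|_1=1$. Since $|\phi_j-\phi_l|\le|f_j-f_l|(|f_j|+|f_l|)$, the Cauchy–Schwarz inequality gives
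$$\|P^s\phi-\phi\|_1\le2\sqrt{2\langle f,(I-P^s)f\rangle}\le2\sqrt{2s\sigma}.$$
Let $w=\lceil1/(128\sigma)\rceil$ and $\psi=\frac1w\sum_{s<w}P^s\phi$. Then
$$\|\psi\|_1\le1,\qquad\|\psi-\phi\|_1\le\tfrac14,\qquad\|P\psi-\psi\|_1\le\tfrac2w.$$

Give input $K$ to the $\lfloor n/2\rfloor$ nodes with the largest $\phi_j$, and input $0$ to the rest. Then $\phi_j(x_j-q)\ge0$ and $K/3\le|x_j-q|\le2K/3$ for all $j$. Therefore
$$\sum_j\psi_j(x_j-q)\ge\frac K3-\frac14\cdot\frac{2K}3=\frac K6.\tag{3}$$

Let $F[k]=\sum_j\psi_j(y_j[k]-qz_j[k])$, so that $F[0]\ge K/3$. Only the motion of mobile tokens changes $F$. Each node holds one mobile token in expectation, and every value is within $K$ of $q$. Hence
$$|\mathbb EF[k+1]-\mathbb EF[k]|\le K\|P\psi-\psi\|_1\le2K/w.$$
At $t=\lfloor w/24\rfloor$ we thus have $\mathbb EF[t]\ge K/4$.

On the other hand, $z_j[t]-1$ is a sum of independent indicators with total mean one. So $\mathbb Ez_j[t]=2$ and $\mathbb Ez_j[t]^2\le5$. Separating the events $T_s\le t$ and $T_s>t$ gives
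$$\mathbb EF[t]\le6+K\sqrt{5\Pr(T_s>t)}.$$
For $K\ge48$ this forces $\Pr(T_s>t)\ge1/320$. Hence $\mathbb ET_s\ge w/7680\ge10^{-6}/\sigma$.

For the linear iteration, the sum in (3) also changes by at most $2K/w$ per step. At time $t$ it is still at least $K/12>3$, so the iteration has not settled. ∎

Theorems 1 and 2 answer **P1**, up to a factor $O(\log^2n)$, for doubly stochastic weights and any fixed range $K\ge48$.

## 5 Quantized Averaging over Static and Dynamic Rings

On the directed ring, node $j\in\mathbb Z_n$ sends each mobile token to node $j+1$ with probability $1/2$. On a *dynamic ring*, links may be absent at some steps, and a node without an outgoing link keeps all its tokens.

As in Assumption $A_2$ of [1], the link schedule divides time into consecutive windows of at most $l$ steps, and each link is present at least once in each window. The schedule is fixed in advance. The static ring has $l=1$.

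The relevant measure of the input is
$$D=\max_{\text{arcs }I}\Big|\sum_{j\in I}(x_j-q)\Big|\le\frac{nK}4.$$

Extend all node variables periodically to $j\in\mathbb Z$. Let $N_j[k]$ and $J_j[k]$ be the number and the total value of the tokens sent from $j$ to $j+1$ before step $k$. Choose $Y_j[0]$ with $Y_j[0]-Y_{j-1}[0]=2x_j$, and put
$$Y_j[k]=Y_j[0]-J_j[k],\qquad Z_j[k]=2j-N_j[k],\qquad W_j[k]=Y_j[k]-qZ_j[k].$$
Then $Y_j-Y_{j-1}=y_j$ and $Z_j-Z_{j-1}=z_j$. The sequence $W$ is $n$-periodic. Writing $\operatorname{osc}W=\max_jW_j-\min_jW_j$, we have $\operatorname{osc}W[0]=2D$.

A token's numbers of crossings of two links differ by at most one. Hence
$$|N_i[k]-N_j[k]|\le n\qquad\text{for all }i,j,k.\tag{4}$$

### 5.1 Convergence of Algorithm 1

The next lemma is deterministic. Its proof is a comparison argument for cumulative sums, in the spirit of monotone schemes for Hamilton–Jacobi equations [14].

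**Lemma 4.** In every execution of Algorithm 1 on a static or dynamic ring, $N_j[k]>4D$ implies
$$\lfloor q\rfloor-1\le y_j[k]/z_j[k]\le\lceil q+\tfrac12\rceil+1.$$
In particular, this ratio is within $3$ of $q$.

*Proof.* For $c\in\frac12\mathbb Z$, define the *$c$-excess* of a token as its value minus $\lfloor c\rfloor$ if it is stationary, and its value minus $\lceil c\rceil$ if it is mobile.

No two tokens at a node have excesses of opposite signs. If the stationary value is above $\lfloor c\rfloor$, all excesses are nonnegative. If it is below, all are nonpositive. If it equals $\lfloor c\rfloor$, the excesses lie in $\{0,1\}$ for integer $c$ and in $\{-1,0\}$ otherwise.

Define
$$h_j^c=Y_j-\lceil c\rceil Z_j+(\lceil c\rceil-\lfloor c\rfloor)j.$$
Then $h_j^c-h_{j-1}^c$ is the total excess at node $j$. Also, $h_j^c[k]-h_j^c[k+1]$ is the total excess sent from $j$ to $j+1$ at step $k$. Therefore
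$$h_j^c[k+1]\text{ lies between }h_{j-1}^c[k]\text{ and }h_j^c[k].\tag{5}$$
Direct substitution gives
$$h_j^c[0]=W_j[0]-2(c-q)j,\qquad h_j^{\theta+1/2}+h_j^{\theta-1/2}-2h_j^\theta=\pm N_j.\tag{6}$$
The sign is $+$ for $\theta\in\mathbb Z$ and $-$ for $\theta\in\mathbb Z+\frac12$.

Take $\theta=\lceil q+\frac12\rceil$. Call node $j$ *high* if its total $(\theta+\frac12)$-excess is positive. At a high node, $h_j^c>h_{j-1}^c$ for all three levels $c\in\{\theta-\frac12,\theta,\theta+\frac12\}$.

We claim that if $j$ is high at time $k$, then
$$h_{i_1}^{\theta+1/2}[k]+h_{i_2}^{\theta-1/2}[k]-2h_{i_3}^\theta[k]\le4D\qquad\text{whenever }i_1,i_2\ge j>i_3.\tag{7}$$

At $k=0$, all three levels are at least $q$. By (6), replacing $i_1,i_2,i_3$ by $j$ in the linear terms can only increase the left side. Those terms then cancel, leaving at most $2\operatorname{osc}W[0]=4D$.

Now let $j$ be high at time $k+1$. It received or kept a token of positive excess, so some $j'\in\{j-1,j\}$ was high at time $k$. For each of the three levels, (5) gives the following.

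- If $i\ge j$, then $h_i^c[k+1]\le h_{i'}^c[k]$ for some $i'\ge j'$. The only doubtful case is $i=j=j'$. There the larger endpoint in (5) is $h_j^c[k]$, since $j'$ is high.
- If $i<j$, then $h_i^c[k+1]\ge h_{i'}^c[k]$ for some $i'<j'$. The only doubtful case is $i=j'=j-1$. There the smaller endpoint is $h_{i-1}^c[k]$, for the same reason.

So (7) follows by induction.

Take $i_1=i_2=j$ and $i_3=j-1$ in (7). Using $h_{j-1}^\theta<h_j^\theta$ and (6), we find that a high node has $N_j[k]\le4D$. A node that is not high has $y_j/z_j\le\theta+1$. This proves the upper bound.

For the lower bound, take $\theta=\lfloor q\rfloor-\frac12$. Call a node *low* if its total $(\theta-\frac12)$-excess is negative. All three levels are now at most $q$, so the same argument applies to $-h$. The sign in (6) is reversed as well, so a low node again has $N_j[k]\le4D$. A node that is not low has $y_j/z_j\ge\lfloor q\rfloor-1$. ∎

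**Theorem 3.** For every input, Algorithm 1 on a dynamic ring with windows of at most $l$ steps satisfies
$$\mathbb E\,T_s\le l\,(8D+2n+2).$$

*Proof.* Let $X_u\le n$ be the number of tokens that move during window $u$. Given the past, its mean is at least $n/2$. Let $\nu$ be the first index with $X_1+\dots+X_\nu>n(4D+n)$.

After window $\nu$, (4) shows that $N_j>4D$ for every $j$. So $T_s\le l\nu$ by Lemma 4. Optional stopping gives $\frac n2\,\mathbb E\nu\le n(4D+n)+n$. ∎

### 5.2 The Effect of the Bias

**Lemma 5.** Consider the static ring. Let $t\ge1$, and let $\bar z=\max\{z_j[k]:j\in\mathbb Z_n,\ k\le t\}$. Let $\chi=1$ for Algorithm 1, and $\chi=0$ for the exact-division and unbiased variants. Then
$$\operatorname{osc}W[t]\ge2D-4K\bar z\sqrt t-\frac\chi2\max_jN_j[t]-\eta,$$
where the random variable $\eta$ satisfies $\mathbb E[\eta^2\mid\text{all counts }N_j[k]]\le t\bar z$.

*Proof.* The counts evolve independently of which pieces are sent, and we condition on all of them. Suppose that node $j$ sends $m$ of its $z$ tokens at step $k$. Put $p_j[k]=m/z$, and write the total value sent as $my_j[k]/z+e_j[k]$. Then
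$$W_j[k+1]=(1-p_j[k])W_j[k]+p_j[k]W_{j-1}[k]-e_j[k].\tag{8}$$
The sequence $Z$ satisfies the same recursion without the last term.

Let $u\le z-1$ be the remainder of $y_j[k]$ modulo $z$. In Algorithm 1, the pieces sent form a uniform $m$-subset of the $z-1$ mobile pieces, of which $u$ are large. For $z\ge2$, the mean of $e_j[k]$ given the past is therefore
$$\mu_j[k]=\frac{mu}{z-1}-\frac{mu}z\in\big[0,\,p_j[k]\big].$$
For $z=1$ nothing is sent and $e_j[k]=0$.

In the unbiased variant the subset is drawn from all $z$ pieces, so $\mu_j[k]=0$. With exact division, $e_j[k]=0$. In all cases the errors at different nodes are independent given the past, and each has variance at most $m/4$.

Fix $i$. Run an auxiliary walk backward in time from $\xi_t=i$. If $\xi_{k+1}=j$, let $\xi_k=j-1$ with probability $p_j[k]$, and $\xi_k=j$ otherwise. Write $\mathbb E'$ for the expectation over this walk. Iterating (8) gives
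$$W_i[t]=\mathbb E'W_{\xi_0}[0]-\sum_{k<t}\mathbb E'\mu_{\xi_{k+1}}[k]-\sum_{k<t}\mathbb E'(e-\mu)_{\xi_{k+1}}[k].\tag{9}$$

The process $Z_{\xi_k}[k]$ is a martingale in reversed time, and each increment has variance at most $\bar z^2/4$. Since $Z_j[0]=2j$, the variable $\xi_0$ has mean $Z_i[t]/2$ and standard deviation at most $\bar z\sqrt t/4$.

The first sum in (9) is nonnegative and is at most
$$\chi\sum_{k<t}\mathbb E'p_{\xi_{k+1}}[k]=\chi\,(i-\mathbb E'\xi_0)=\chi N_i[t]/2.$$
The second sum has orthogonal terms, each a convex combination of centered errors. Its second moment is at most $t\bar z/4$.

Let $i^+$ maximize $W[0]$. The increments of $Z[t]$ lie in $[1,\bar z]$, so we can choose $i$, depending only on the counts, with $|Z_i[t]-2i^+|\le\bar z$. Then $\mathbb E'|\xi_0-i^+|\le\bar z\sqrt t$. The increments of $W[0]$ are at most $2K$ in absolute value, so
$$\mathbb E'W_{\xi_0}[0]\ge\max_jW_j[0]-2K\bar z\sqrt t.$$
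Choose $i'$ in the same way for the minimum of $W[0]$. Subtracting (9) for $i'$ from (9) for $i$ proves the claim, with $\eta$ the difference of the two centered sums. ∎

**Theorem 4.** Consider the static ring as $n\to\infty$, with inputs that may depend on $n$.

(a) If $D/(n+K^2\ln^2n)\to\infty$, then Algorithm 1 satisfies
$$\frac{T_s}{8D}\to1\quad\text{in probability.}$$
If also $r/n$ is bounded away from zero and $D/(n\ln^2n)\to\infty$, the same holds for $T$.

(b) If $D\ge6n$, then the exact-division variant and the unbiased variant each satisfy, with high probability,
$$T_s>\Big(\frac D{16K\ln n}\Big)^2.$$

*Proof.* We use three facts.

First, $T_s\le t$ implies $\operatorname{osc}W[t]\le\sum_j3z_j[t]=6n$.

Second, $\Pr(z_j[k]-1\ge s)\le1/s!$, since $z_j[k]-1$ is a sum of independent indicators with total mean one. A union bound with $s=\lceil\ln n\rceil$ gives $\bar z\le2\ln n$ with high probability whenever $t\le n^2$.

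Third, $\sum_{j\in\mathbb Z_n}N_j[t]$ is binomial with parameters $nt$ and $1/2$. By (4) and Chebyshev's inequality, if $D/n\to\infty$ and $t=O(D)$, then
$$\max_j|N_j[t]-t/2|=o(D)\quad\text{in probability.}$$

(a) Fix $\varepsilon\in(0,1)$. At $t=\lceil(8+\varepsilon)D\rceil$, all $N_j[t]$ exceed $4D$ with high probability. Lemma 4 then gives $T_s\le t$.

Next take $t=\lfloor(8-\varepsilon)D\rfloor$. The hypothesis and $D\le nK/4$ imply $K=o(n)$, so $t\le n^2$ for large $n$. Both $K\bar z\sqrt t$ and $\eta$ are $o(D)$ in probability. Lemma 5 gives, with high probability,
$$\operatorname{osc}W[t]\ge\varepsilon D/4-o(D)>6n.$$
Hence $T_s>t$.

For the claim about $T$, note that all values lie in an interval of length $4$ once Lemma 4 applies at every node. On the ring, $\sigma=\sin(\pi/n)$, so $\tau=O(n\ln n)$. By Lemma 3 and (1), $U$ vanishes within a further $O(n\ln^2n)=o(D)$ steps with high probability. Together with $T\ge T_s$, this proves the claim.

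(b) Let $t=\lfloor(D/(16K\ln n))^2\rfloor\le n^2$. If $t=0$, use $\operatorname{osc}W[0]=2D>6n$. Otherwise, with high probability, $4K\bar z\sqrt t\le D/2$ and $\eta<D/2$. Lemma 5 with $\chi=0$ then gives $\operatorname{osc}W[t]>D\ge6n$. ∎

## 6 Comparisons

Take the static ring with $n$ even. Give input $K\ge24$ to $n/2$ consecutive nodes and input $0$ to the rest, so that $D=nK/4$.

| Algorithm | Settling time |
|---|---|
| Algorithm 1 | at most $2n(K+1)+2$ in expectation |
| Exact-division variant | more than $n^2/(64\ln n)^2$ with high probability |
| Unbiased variant | more than $n^2/(64\ln n)^2$ with high probability |
| Linear iteration | $\Omega(n^2)$ |

The first three rows follow from Theorems 3 and 4(b). For the last row, the first normalized Fourier coefficient of the input has modulus at least $K/\pi$. Each step multiplies this modulus by $\cos(\pi/n)$, and settling requires it to be at most $3$.

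This answers **P2**: for fixed $K$, removing either the rounding or its bias slows the algorithm by a factor $\Omega(n/\log^2n)$ on this input.

For the same input with $1\ll K\ll n/\log^2n$, Theorem 4(a) gives $T_s\sim2nK$. So the factor $K$ in Theorem 1 cannot be removed in general. In this regime, making the quantizer twice as fine doubles the settling time.

The advantage over the linear iteration is not confined to rings. On the $m\times m$ torus, let a token stay with probability $1/2$. Otherwise let it move right with probability $1/\sqrt2$ and up with the remaining probability. By [12, Theorem 2.5], $1/\sigma=\Theta(m^{4/3})$, since the self-loop only halves $\sigma$. For fixed $K$, Theorem 1 gives $\mathbb ET_s=O(m^{4/3}\log^2m)$. The linear iteration needs $\Omega(m^2)$ steps on a step input in one coordinate, by the same Fourier argument.

These comparisons concern algorithms that use the same weights and keep no history. Linear methods that store time averages can also exploit $\sigma$.

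## 7 Conclusions

The rule that [1] introduced to stop oscillations also changes the convergence rate. For doubly stochastic weights and a fixed range $K\ge48$, the worst-case settling time is the inverse singular value gap up to $O(\log^2n)$. On the directed ring we obtained the leading constant for large imbalances, and showed that the bias itself produces an almost quadratic speed-up.

Three questions remain open. The lower bound of Theorem 2 assumes doubly stochastic weights. The separation from the exact-division and unbiased variants is proved only on the ring. Finally, we have not determined the sharp dependence on a growing range $K$ for general digraphs.
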